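# No Kernel Required: Tight Batch Complexity of Black-Box Attacks on Arbitrary Sketches for $\ell_2$ Distance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box attack on a sketch submits queries in batches, each informed by the answers to earlier ones. Known bounds on the number of batches concern linear sketches, and the attacks rely on the row space or kernel of the matrix. We ask how many batches are needed when the only assumption is *compression*. A vector is stored as $k$ bits by an arbitrary hidden map. An arbitrary estimator, which sees these bits and the entire query, approximates distances within a factor $1+\alpha$.

We give a *universal attack* that makes nearly half of all responses wrong, using $O((\alpha^2k)^{1/3})$ batches and $k^{7/3+o(1)}$ queries. If the attacker has $r\ge k^4$ queries and the responder may go through $s\le\alpha^2k/\ln r$ estimators, the number of batches needed is $\Theta(s^{2/3}(\alpha^2k/\log r)^{1/3})$.

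The same tight bound holds for adaptive statistical queries on $k$ samples. The analysis replaces linear algebra by a volume argument from the thermodynamics of feedback.

## 1 Introduction

A sketching map replaces a high-dimensional vector by a short summary from which distances to the vector can be estimated. The map may be a random projection, a quantizer, a list of hash values, or a trained encoder. Since the summary is reused, responses gradually reveal what it retained, and an adversary can exploit this.

We study the following black-box model. A *scheme* consists of a map $C:\mathbb R^n\to\{0,1\}^k$ and randomized estimators $\psi_1,\dots,\psi_s$. These may depend on a secret key of any length.

1. The adversary chooses $\boldsymbol x\in\mathbb R^n$, and the system stores $C(\boldsymbol x)$.
2. Before each batch, the responder keeps its current estimator or advances to a later one. This decision may depend on everything that has happened, including $\boldsymbol x$.
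3. The adversary submits a batch of queries. Each query $\boldsymbol v$ receives an estimate $\psi_i(C(\boldsymbol x),\boldsymbol v)$ of $\|\boldsymbol x-\boldsymbol v\|_2$, computed with fresh coins.

The case $s=1$ is a fixed estimator, such as a deployed model. A linear sketch stored at finite precision is a special case, since the estimator can form $A\boldsymbol x-A\boldsymbol v$. We consider distances because a nonlinear map could simply store the norm.

On the positive side, noise addition and subsampling let a fixed estimator answer $\tilde\Omega(k^2)$ adaptive queries at constant accuracy [5, 15]. A responder that moves to a fresh part of the sketch after every batch, as in sketch switching [4], withstands $\tilde\Omega(k)$ batches of any polynomial size [1, 10]. Sample splitting plays the same role for statistical queries [11].

On the negative side, Hardt and Woodruff [14] break every real linear sketch with $\tilde O(k)$ batches of polynomial size, where $k$ counts rows. Gribelyuk et al. [13] extend their attack to integer sketches. Ahmadian, Cohen and Stemmer [1] use a single batch of $\tilde O(k^2)$ queries, which either causes errors or defeats the estimator that is optimal for their query distribution. Cohen and Stemmer [10] force errors from every responder on a linear sketch, with $\tilde O(k+\alpha^2k^2)$ queries in $\tilde O(1+\alpha^2k)$ batches. Fewer batches are known to suffice for special estimators, such as the standard one [9] and those computed from a sufficient statistic [10]. For statistical queries, interactive fingerprinting codes give a sequential attack of length $O(k^2)$ [20].

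The authors of [1] suggest that compression itself causes the vulnerability, and ask what role linearity plays in nonlinear models. They also argue that the practical target is one implemented estimator. These remarks lead to a quantitative question: *how many batches does it take to defeat an implemented estimator when nothing is known about the sketch except its size?*

### 1.1 Overview of contributions

We answer this question up to constant factors.

**Theorem 1.1 (Batch complexity).** *There are constants $c_0,C_0>0$ for which the following holds. Let $k\ge C_0$, $\alpha\in(0,1]$, $n\ge C_0k^2$, $r\ge k^4$ and $1\le s\le\alpha^2k/\ln r$. Put*
$$b^*=s^{2/3}\left(\frac{\alpha^2k}{\ln r}\right)^{1/3}.$$

1. *There is an attack with at most $r$ queries in at most $C_0b^*$ batches such that, against every scheme, with probability at least $0.9$, at least a $0.49$ fraction of the responses are wrong for the $\alpha$-gap problem (Definition 3.1).*
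2. *There is a scheme that, against every attack with at most $r$ queries in at most $c_0b^*$ batches, answers all queries correctly with probability at least $1-1/r$.*

The attack is the main contribution. A fixed estimator falls after a cube-root number of batches, however the sketch is designed. Surviving a near-linear number of batches requires a near-linear number of estimators. Theorem 5.2 gives the same bound for statistical queries, so a stateless mechanism needs a sample size cubic in the number of large batches.

The attack treats the center of its query distribution as a particle whose initial momentum is $\boldsymbol x$. Left alone, the particle moves from far queries to near ones. The responses push against it, so that the smoothed estimator acts as a hill. If the responses are correct, the particle climbs the hill and loses energy. However, the initial state is Gaussian and the updates are invertible. A volume argument then shows that a responder with $2^{O(k)}$ possible behaviors can extract only $O(k)$ energy.

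A damping term keeps the trajectory predictable, so one batch can supply the responses for many steps. If a traversal is divided into $T$ pieces, the unpredicted displacements add up to about $\sqrt{\alpha^2k/(sT)}$. One batch absorbs a displacement of about $\sqrt{\log r}$. Equating the ratio of these quantities with $T$ gives the cube root.

**Sources of the ideas.** The volume argument is a discrete form of Jarzynski's identity [16] and its feedback version due to Sagawa and Ueda [19]. The damping is a form of Hessian-driven damping [2]. Reusing Gaussian queries at nearby points, together with acceleration, yields cube-root depth in parallel *convex* optimization [7, 8]. Our objective has no convexity, and the volume argument takes its place. The batching resembles speculative sampling [17]. The matching estimator adapts the nested margins of Nemirovski's parallel lower bound [18] and the holdout comparison of [12].

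**Universality and limitations.** The attack assumes no linearity, continuity or efficiency of the scheme, and reads one bit per response. It does require that the estimators be specified in advance. Some such restriction is necessary for statistical queries: on our polynomial-size domain, a mechanism that learns from the queries answers $2^{k^{\Omega(1)}}$ of them at constant accuracy [3]. Our smallest query bound, $k^{7/3+o(1)}$, is above the quadratic benchmark.

**Roadmap.** Section 3 describes the attack and Section 4 analyzes it. Section 5 gives the matching estimator and the application to statistical queries. The lemmas are proved in the appendices.

## 2 Preliminaries

Norms are Euclidean, all maps are measurable, and $X_+=\max\{X,0\}$. We write $\mathcal N_m$ for the standard Gaussian distribution on $\mathbb R^m$ and $\Delta$ for the Laplacian. A pair of vectors is rotated by
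$$R_\phi(\boldsymbol z,\boldsymbol p)=(\boldsymbol z\cos\phi+\boldsymbol p\sin\phi,\ \boldsymbol p\cos\phi-\boldsymbol z\sin\phi).$$

A *query centered at* $\boldsymbol z\in\mathbb R^m$ is $\boldsymbol v=a\boldsymbol z+\sigma\boldsymbol u$. Here $\boldsymbol u\sim\mathcal N_m$, $\theta$ is independent and uniform on $[0.1,0.2]$, and
$$a=e^{-\theta},\qquad\sigma=\sqrt{1-a^2},\qquad c=a/\sigma.$$
We always have $a>0.8$ and $c^2<5$. The *smoothing* of $F:\mathbb R^m\to[-1,1]$ is $f(\boldsymbol z)=\mathbb E_{\theta,\boldsymbol u}F(\boldsymbol v)$.

## 3 Attack description

**Definition 3.1 ($\alpha$-gap problem).** The response must be $+1$ (near) if $\|\boldsymbol x-\boldsymbol v\|\le1$, and $-1$ (far) if $\|\boldsymbol x-\boldsymbol v\|\ge1+\alpha$. Otherwise both responses are correct.

An estimate with relative error less than $\alpha/3$ solves this problem by thresholding.

The attack uses $m\le n$ coordinates. Every vector is divided by $\varrho\sqrt{2m}$ before submission, where $\varrho=e^{-\alpha/20}/(1+\alpha)$. We suppress this scaling. Algorithm 1 describes the attack as if its steps were sequential.

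> **Algorithm 1: The walk**
>
> Draw independent $\boldsymbol x,\boldsymbol z_0\sim\mathcal N_m$. Store $\boldsymbol x$ and set $(\boldsymbol z,\boldsymbol p)=(\boldsymbol z_0,\boldsymbol x)$. Perform $J$ *sweeps*, each as follows.
>
> 1. Set $\boldsymbol z^{\rm far}=\boldsymbol z$.
> 2. Perform $S$ *steps*. In each, obtain the response $y$ to a query $a\boldsymbol z+\sigma\boldsymbol u$ centered at $\boldsymbol z$, and update
> $$\boldsymbol g=cy\boldsymbol u,\qquad(\boldsymbol z,\boldsymbol p)\leftarrow R_h(\boldsymbol z-\mu\boldsymbol g,\ \boldsymbol p-\eta\boldsymbol g).$$
> 3. Set $\boldsymbol z^{\rm near}=\boldsymbol z$. Submit a *test batch* of $Q$ independent queries. Each has a uniform label in $\{\pm1\}$, and is centered at $\boldsymbol z^{\rm near}$ for label $+1$ and at $\boldsymbol z^{\rm far}$ for label $-1$.
> 4. Set $(\boldsymbol z,\boldsymbol p)\leftarrow R_{-\tau}(\boldsymbol z,\boldsymbol p)$.

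The steps are carried out by repeated calls to Algorithm 2.

> **Algorithm 2: One walk batch**
>
> 1. For $0\le i<N$, compute the predicted center $\bar{\boldsymbol z}_i=\boldsymbol z\cos ih+\boldsymbol p\sin ih$. Draw $\theta_i$ and a *pool* of $M$ independent queries from $\bar P_i=\mathcal N(a_i\bar{\boldsymbol z}_i,\sigma_i^2I)$. Submit all pools as one batch.
> 2. For $i=0,\dots,N-1$, close the batch if the sweep is finished or if the current center satisfies $\|\boldsymbol z-\bar{\boldsymbol z}_i\|^2>L$. Otherwise:
>    - Let $P=\mathcal N(a_i\boldsymbol z,\sigma_i^2I)$ and $\Lambda=dP/d\bar P_i$. Draw $\boldsymbol v^*\sim P$.
>    - Mark each member $\boldsymbol v$ of pool $i$ independently with probability $K^{-1}\Lambda(\boldsymbol v)\mathbf 1[\Lambda(\boldsymbol v)\le K]$.
>    - If $\Lambda(\boldsymbol v^*)\le K$ and some member is marked, perform a step with the first marked member and its response. Otherwise declare a *miss*.

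The attack gives up after a miss, or if it needs more than $JT/\epsilon$ walk batches.

**Theorem 3.2 (Attack efficacy).** *Fix $\delta>0$ and let $k$ be sufficiently large. Let $\alpha\in(0,1]$, and let $s,L$ be positive integers with $sL\le\alpha^2k$ and $s\ln k\le k$. Put $b_0=s^{2/3}(\alpha^2k/L)^{1/3}$. For a suitable $\epsilon=\epsilon(\delta)$, the attack uses $O_\delta(b_0)$ batches, $m=O_\delta(kLb_0)$ coordinates, and*
$$O_\delta(k^2b_0)\cdot e^{O(L+\sqrt{L\ln k})}$$
*queries. Against every scheme with $n\ge m$, with probability at least $1-\delta$, at least a $1/2-\delta$ fraction of all responses are wrong.*

Taking $s=L=1$ gives $O((\alpha^2k)^{1/3})$ batches, $k^{7/3+o(1)}$ queries and support size $O(k^{4/3})$. The fraction $1/2$ cannot be improved, since a responder can toss a coin.

### 3.1 Parameter setting

Let $1/\epsilon$ be a sufficiently large integer, and assume $k\ge1/\epsilon$. Unsubscripted $O(\cdot)$ hides absolute constants, independent of $\epsilon$. Let $\tau=\arcsin\min\{1,4\alpha\}$, so that $\alpha\le\tau\le2\pi\alpha$. Set
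$$J=\frac s\epsilon,\quad\lambda=\frac ks,\quad T=\left\lceil\frac1\epsilon\Big(\frac{\lambda\tau^2}L\Big)^{1/3}\right\rceil,\quad m=\frac{kJTL}{\epsilon^2},\quad N=\left\lceil\frac{\lambda\tau^2m}{\epsilon T}\right\rceil,$$
$$S=TN,\qquad h=\tau/S,\qquad\eta=\lambda h,\qquad\mu=\eta hN.$$
For the batches, set
$$\ell=\ln(JS/\epsilon),\qquad K=e^{3L+4\sqrt{L\ell}},\qquad M=\lceil2K\ell\rceil,\qquad Q=SM/\epsilon^2.$$

We have $\lambda\ge1$, $T\ge1/\epsilon$ and $\ell=O(\ln k)$. Substitution gives
$$\eta h\le\mu=\frac{\eta\tau}T\le\eta,\qquad\mu S=\frac{\lambda\tau^2}T\le LT^2,\qquad\mu m\le\frac\epsilon T,\tag{1}$$
$$h^2m+\eta hm+\mu/\lambda+\mu^2\sqrt m=O(\epsilon/S).\tag{2}$$
For the last term in (2), use $S\mu^2\sqrt m\le\epsilon\lambda\tau^2/(T^2\sqrt m)$ and $(\lambda\tau^2/T^2)^2\le\tau^2kL\le m$.

## 4 Analysis of the attack

Fix the secret key. We analyze the *ideal run*, which never gives up. At a miss, it performs the step with $\boldsymbol v^*$, answered at no cost by the estimator of the current batch. The actual and ideal runs agree until the actual run gives up.

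Number the steps $t=1,\dots,JS$. Let $(\boldsymbol z_t,\boldsymbol p_t)$ be the state before step $t$, and let $\boldsymbol z_t^+$ be the center just after it. Let $F_t(\boldsymbol v)$ be the mean response of the estimator in force, and $f_t$ its smoothing. We represent a response as $\operatorname{sign}(F_t(\boldsymbol v)-\omega)$, with $\omega$ uniform on $[-1,1]$.

The *past* of step $t$ consists of $\boldsymbol x,\boldsymbol z_0$, all earlier batches, the current estimator, and the pools and coins used by earlier steps of the current batch. We write $\mathbb E_t$ for expectation given the past.

**Lemma 4.1 (Exact simulation).** *In the ideal run, $\theta_t,\boldsymbol u_t,\omega_t$ have their prescribed distributions and are independent of each other and of the past. The probability of any miss is at most $2\epsilon$.*

**Lemma 4.2 (Smoothing).** *The smoothing $f$ of any $F:\mathbb R^m\to[-1,1]$ has directional derivatives of orders one to three bounded by $O(1)$ along unit vectors. Moreover,*
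$$\nabla f=\mathbb E[cF(\boldsymbol v)\boldsymbol u],\qquad\Delta f=\mathbb E[c^2F(\boldsymbol v)(\|\boldsymbol u\|^2-m)]=O(\sqrt m),$$
*and $|\Delta f(\boldsymbol z)-\langle\boldsymbol z,\nabla f(\boldsymbol z)\rangle|\le20$.*

Both are proved in Appendix A. The last bound is the reason for randomizing $\theta$. The lemmas give $\mathbb E_t\boldsymbol g_t=\nabla f_t(\boldsymbol z_t)$ and $\mathbb E_t[\boldsymbol g_t\boldsymbol g_t^\top]=\mathbb E[c^2]I$.

### 4.1 Bounding the work

For a single step, put
$$\boldsymbol z'=\boldsymbol z-\mu\boldsymbol g,\qquad\boldsymbol p'=\boldsymbol p-\eta\boldsymbol g,\qquad\boldsymbol u'=(1+\mu c^2y)\boldsymbol u.$$
Since $\sigma c^2=ac$, this change of variables leaves the query unchanged:
$$a\boldsymbol z'+\sigma\boldsymbol u'=a\boldsymbol z+\sigma\boldsymbol u.\tag{3}$$
Define the *work* of step $t$ by
$$w_t=\tfrac12\|(\boldsymbol z,\boldsymbol p,\boldsymbol u)\|^2-\tfrac12\|(\boldsymbol z',\boldsymbol p',\boldsymbol u')\|^2+m\ln(1+\mu c^2y),$$
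and let $W=\sum_tw_t$. The next lemma, proved in Appendix B, is the only place where compression is used.

**Lemma 4.3 (Work).** *We have $\mathbb Ee^W\le2^k(JS+1)^{s-1}$. Consequently $\mathbb EW_+=O(k)$.*

### 4.2 The gain lemma

Let $D_t=f_t(\boldsymbol z_t^+)-f_t(\boldsymbol z_t)$ be the gain in the mean response, and let $q_t=1+\|(\boldsymbol z_t,\boldsymbol p_t)\|^2/m$. Both gains and large gradients must be paid for in work (Appendix C).

**Lemma 4.4 (Gain).** *The variable $X_t=D_t-w_t/\lambda$ satisfies*
$$\mathbb E_tX_t\le-\tfrac\mu4\|\nabla f_t(\boldsymbol z_t)\|^2+O(\epsilon q_t/S),\qquad\operatorname{Var}_tX_t=O(\epsilon q_t/S).$$

### 4.3 Controlling the trajectory

Let $G=\mu\sum_t\|\nabla f_t(\boldsymbol z_t)\|^2$. The *phase* $\phi\in[0,\tau]$ is $h$ times the number of steps completed in the current sweep. If every $\boldsymbol g_t$ were zero, the state would be $(\hat{\boldsymbol z},\hat{\boldsymbol p})=R_\phi(\boldsymbol z_0,\boldsymbol x)$. The next two lemmas are proved in Appendix D.

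**Lemma 4.5 (Stability).** *We have $\mathbb E(\sum_tD_t)_+=O(s)$ and $\mathbb EG=O(J)$. Before and after each step, $\mathbb E\|\boldsymbol z-\hat{\boldsymbol z}\|^2=O(\epsilon\alpha^2m)$.*

**Lemma 4.6 (Batches).** *The ideal run uses $O(JT)$ walk batches in expectation.*

### 4.4 Proof of the Attack Efficacy Theorem

*The test labels are usually correct.* A test query $\boldsymbol v=a\boldsymbol z+\sigma\boldsymbol u$ has phase $0$ or $\tau$. Given $\theta$, the vector $\boldsymbol x-a\hat{\boldsymbol z}-\sigma\boldsymbol u$ has distribution $\mathcal N(0,2(1-a\sin\phi)I)$. Also $\mathbb E(\|\boldsymbol\xi\|-\sqrt m)^2\le2$ for $\boldsymbol\xi\sim\mathcal N_m$. Lemma 4.5 and $\alpha^2m\ge1/\epsilon$ therefore give
$$\mathbb E\left(\frac{\|\boldsymbol x-\boldsymbol v\|}{\sqrt{2m}}-\sqrt{1-a\sin\phi}\right)^2=O(\epsilon\alpha^2).\tag{4}$$

In these units the gap thresholds are $\varrho$ and $e^{-\alpha/20}$. At phase $0$, the square root in (4) equals $1$. At phase $\tau$, it is at most $\varrho e^{-\alpha/20}$, because
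$$(1-0.8\sin\tau)(1+\alpha)^2\le e^{-\alpha/5}.$$
Indeed, the left side is at most $e^{-1.2\alpha}$ for $\alpha\le1/4$, and at most $0.8$ otherwise. Both margins are $\Omega(\alpha)$. By (4), the label is the only correct response except with probability $O(\epsilon)$.

*The responses do not track the labels.* Let $f$ be the smoothed estimator for the test batch of sweep $j$, and put $\Gamma_j=f(\boldsymbol z^{\rm near})-f(\boldsymbol z^{\rm far})$. Each response in this batch differs from its label with conditional probability $1/2-\Gamma_j/4$.

If the estimator does not change between the first batch of the sweep and its test batch, then $\Gamma_j$ equals the sum of $D_t$ over the sweep. If it changes $i\ge1$ times, the two quantities differ by at most $2+2(i+1)\le6i$. Hence $\sum_j\Gamma_j\le\sum_tD_t+6s$, and Lemma 4.5 gives
$$\mathbb E\Big(\frac1J\sum_j\Gamma_j\Big)_+=O(\epsilon).$$

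The observed disagreement fraction differs from the average conditional probability by a mean of $JQ\ge\epsilon^{-2}$ bounded martingale differences. Thus the fraction $Z$ of wrong test responses satisfies $\mathbb E(1/2-Z)_+=O(\epsilon)$. By Markov's inequality, $Z\ge1/2-\sqrt\epsilon$ with probability $1-O(\sqrt\epsilon)$.

*The actual run.* By Lemmas 4.1 and 4.6, the attack gives up with probability $O(\epsilon)$. It makes at most $JSM/\epsilon$ walk queries and, if it does not give up, exactly $JSM/\epsilon^2$ test queries. The error claim follows for small enough $\epsilon$.

There are at most $JT/\epsilon+J=O_\delta(b_0)$ batches. Finally, $m=O_\delta(kLb_0)$, $JS=O_\delta(km)$ and $LM=e^{O(L+\sqrt{L\ln k})}$, which gives the query bound. ∎

*Proof of Theorem 1.1(1).* Take $\delta=0.01$ and $L=\lceil c_1\ln r\rceil$ for a small constant $c_1$. Since $Lb_0\le\alpha^2k$, we have $m=O(k^2)$. For large $k$, the number of queries is at most $O(k^3)r^{1/8}\le r$. ∎

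## 5 A matching estimator and statistical queries

A *statistical query* is a function $\chi$ from a domain to $[0,1]$. A mechanism holds $k$ independent samples from a distribution chosen by the adversary, and must estimate $\mathbb E\chi$ within additive error $\alpha$. As before, it goes through $s$ estimators. Each sees the whole sample and the whole query.

**Proposition 5.1.** *For $b\le r$ and $r\ge2$, there is a mechanism with*
$$k=O\big((b+b^3/s^2)\,\alpha^{-2}\log r\big)$$
*that answers $r$ queries in $b$ batches, all within error $\alpha$, with probability at least $1-1/r$.*

*Proof.* We may assume $s\le b$. Put $d=\lceil b/s\rceil$ and $\gamma=\alpha/(2d)$. Each estimator serves $d$ batches and has its own $d$ blocks of $\lceil\gamma^{-2}\ln(2dr^2)\rceil$ samples. This gives the stated total size.

Let $e_1,\dots,e_d$ be the block means of the query. Set $Y_d=e_d$ and, for $j=d-1,\dots,1$,
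$$Y_j=\begin{cases}e_j&\text{if }|e_j-Y_{j+1}|\le2\gamma,\\Y_{j+1}&\text{otherwise.}\end{cases}$$
The response is $Y_1$.

Consider a hybrid interaction in which each estimator answers its $i$th batch by starting the recursion at $Y_i=e_i$. In the hybrid, the queries of that batch are independent of the estimator's blocks $i,\dots,d$. By Hoeffding's inequality, with probability at least $1-1/r$, all these block means are within $\gamma$ of the truth, for all queries in all batches.

On this event, downward induction shows that the full recursion also has $Y_j=e_j$ for $j\ge i$. The real and hybrid interactions therefore coincide. Each error is at most $\gamma+2\gamma(i-1)\le\alpha$. ∎

*Proof of Theorem 1.1(2).* We use the one-bit quantizer $H(\boldsymbol x)=\lfloor\langle\boldsymbol\xi,\boldsymbol x\rangle+\zeta\rfloor\bmod2$ of [6], where $\boldsymbol\xi\sim\mathcal N_n$ and $\zeta$ is uniform on $[0,2)$. Given $\boldsymbol\xi$, the probability that $H(\boldsymbol x)\ne H(\boldsymbol v)$ is the distance from $\langle\boldsymbol\xi,\boldsymbol x-\boldsymbol v\rangle$ to $2\mathbb Z$. The Fourier series of this triangle wave gives
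$$\Pr[H(\boldsymbol x)\ne H(\boldsymbol v)]=\frac12-\frac4{\pi^2}\sum_{j=1,3,5,\dots}j^{-2}e^{-\pi^2j^2\|\boldsymbol x-\boldsymbol v\|^2/2}.$$
This is increasing in the distance, and grows by $\Omega(\alpha)$ between $1$ and $1+\alpha$.

Put independent $H_1,\dots,H_k$ in the key and store the bits $H_i(\boldsymbol x)$. A gap query is then a statistical query, with accuracy $\Omega(\alpha)$, on the samples $(H_i,H_i(\boldsymbol x))$. For $b\le c_0b^*$ we have $b+b^3/s^2\le(c_0+c_0^3)\alpha^2k/\ln r$, so Proposition 5.1 applies when $c_0$ is small. ∎

**Theorem 5.2 (Statistical queries).** *For $\alpha\le1/10$, both parts of Theorem 1.1 hold for statistical queries with $k$ samples and additive error $\alpha$. The attack uses Boolean queries on a domain of size $O(k^2)$.*

*Proof.* Part 2 follows from Proposition 5.1. For part 1, run the attack with parameter $10\alpha$. Let the distribution be uniform on the pairs $(i,\operatorname{sign}x_i)$, $i\in[m]$. The sampled indices are independent of $\boldsymbol x$, so we regard them as part of the key. The sampled signs form a $k$-bit sketch.

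Translate $\boldsymbol v$ into the query $\chi_{\boldsymbol v}(i,\beta)=\mathbf 1[\beta=\operatorname{sign}v_i]$. Take $y=+1$ exactly when the answer exceeds $1/2+1.25\alpha$. This defines a scheme, so only the correctness of the test labels needs a new argument.

Given $\boldsymbol x,\boldsymbol z,\theta$, the population value of $\chi_{\boldsymbol v}$ has variance at most $1/m$ and mean
$$\frac1m\sum_i\Pr_{\xi\sim\mathcal N_1}[\xi\le cz_i\operatorname{sign}x_i].$$
This expression is $O(m^{-1/2})$-Lipschitz in $\boldsymbol z$. At $\hat{\boldsymbol z}$, given $\theta$, it is an average of $m$ independent bounded terms. Their mean is $\frac12+\frac1\pi\arcsin(a\sin\phi)$, the probability that two standard Gaussians with correlation $a\sin\phi$ agree in sign.

By Lemma 4.5, the population value is at distance less than $\alpha/4$ from this number, except with probability $O(\epsilon)$. The number is $1/2$ at phase $0$ and at least $1/2+2.5\alpha$ at phase $\tau$. Outside the exceptional event, a response that differs from its label therefore has error greater than $\alpha$. ∎

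## 6 Conclusion

The size of a sketch limits how many large batches a fixed estimator can survive. No choice of nonlinear encoder improves on the cube root, and $s$ estimators improve it by a factor $\Theta(s^{2/3})$.

**Theory questions.** Can an attack on arbitrary sketches use $\tilde O(k^{1/3})$ batches and only $\tilde O(k^2)$ queries in total? Our extra factor comes from the support size $k^{4/3}$, which Lemma 4.5 needs to keep the estimator from deflecting the particle. It would also be interesting to treat responders that learn from the queries but see them only in sketched form.

**Connections to learned representations.** The attack applies to any trained encoder with $k$-bit outputs and a frozen distance predictor. It assumes that accuracy is required on the Gaussian-like inputs we generate. Extending it to inputs near a data manifold would require dynamics adapted to the data distribution.

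## A Simulation and smoothing

*Proof of Lemma 4.1.* The estimator is chosen before the batch is drawn, and earlier steps do not inspect $\theta_i$ or pool $i$. Given the past, these therefore have their original distributions. Condition also on $\theta_i$.

The first marked member, if there is one, has distribution $P$ conditioned on $\Lambda\le K$. The vector $\boldsymbol v^*$ is independent of the pool and its marks, and is replaced only when $\Lambda(\boldsymbol v^*)\le K$. So the query used in the ideal run has distribution exactly $P$. Selection ignores the responses, so the coin $\omega_t$ of this query is independent and uniform.

Under $P$, the variable $\ln\Lambda$ has distribution $\mathcal N(\rho^2/2,\rho^2)$, where $\rho^2=c^2\|\boldsymbol z-\bar{\boldsymbol z}_i\|^2\le5L$. Hence $P(\Lambda>K)\le e^{-\ell}$. Each pool member is then marked with probability at least $1/(2K)$, so none is marked with probability at most $e^{-\ell}$. A union bound over the $JS$ steps gives $2\epsilon$. ∎

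*Proof of Lemma 4.2.* Differentiating the Gaussian density shows that, for a unit vector $\boldsymbol e$,
$$\partial_{\boldsymbol e}^jf=\mathbb E[c^jF(\boldsymbol v)\operatorname{He}_j(\langle\boldsymbol e,\boldsymbol u\rangle)],$$
where $\operatorname{He}_j$ is the $j$th Hermite polynomial. This gives the derivative bounds and both identities. The bound on $\Delta f$ follows from $\operatorname{Var}\|\boldsymbol u\|^2=2m$.

For fixed $\theta$, the function $f_\theta(\boldsymbol z)=\mathbb E_{\boldsymbol u}F(\boldsymbol v)$ satisfies the Ornstein–Uhlenbeck equation $\partial_\theta f_\theta=\Delta f_\theta-\langle\boldsymbol z,\nabla f_\theta\rangle$. Averaging over $\theta$ gives
$$\Delta f-\langle\boldsymbol z,\nabla f\rangle=10(f_{0.2}-f_{0.1})\in[-20,20].\qquad∎$$

## B Proof of the Work Lemma

A *script* specifies a value of the sketch and the index of the estimator at each step. The indices are nondecreasing, so there are at most $2^k(JS+1)^{s-1}$ scripts.

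Fix a script and all $\theta_t,\omega_t$. The response in step $t$ is now a fixed function of the query in that step. Run the updates of Algorithm 1 with these functions from an arbitrary input
$$\boldsymbol\xi=(\boldsymbol z_0,\boldsymbol x,\boldsymbol u_1,\dots,\boldsymbol u_{JS}),$$
whether or not the script agrees with $C(\boldsymbol x)$. Let $\Phi(\boldsymbol\xi)$ consist of the final state together with $\boldsymbol u'_1,\dots,\boldsymbol u'_{JS}$.

The map $\Phi$ is injective, because the steps can be undone from last to first. Undoing the rotations gives $\boldsymbol z',\boldsymbol p'$. Equation (3) recovers the query, and hence $y$. Since $\mu c^2\le1/2$, we then recover $\boldsymbol u$, and finally $\boldsymbol z,\boldsymbol p$.

Partition the inputs into finitely many measurable sets according to their response sequence. On each set, $\Phi$ is a composition of shears, rotations and scalings. It is therefore linear there, with determinant $\prod_t(1+\mu c_t^2y_t)^m$. Rotations preserve norms, so the work telescopes:
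$$W_{\rm script}(\boldsymbol\xi)=\tfrac12\|\boldsymbol\xi\|^2-\tfrac12\|\Phi(\boldsymbol\xi)\|^2+\ln\det\Phi.$$

Let $\varphi$ be the standard Gaussian density. The images of the sets are disjoint, so changing variables on each set gives
$$\int e^{W_{\rm script}(\boldsymbol\xi)}\varphi(\boldsymbol\xi)\,d\boldsymbol\xi=\int\varphi(\Phi(\boldsymbol\xi))\det\Phi\,d\boldsymbol\xi\le1.$$

By Lemma 4.1, in the ideal run $\boldsymbol\xi$ is standard Gaussian and independent of all $\theta_t,\omega_t$. Every run follows some script, so $e^W\le\sum_{\rm scripts}e^{W_{\rm script}}$. This proves the first claim. By Jensen's inequality,
$$\mathbb EW_+\le\ln(1+\mathbb Ee^W)=O(k+s\ln k)=O(k).\qquad∎$$

## C Proof of the Gain Lemma

Condition on the past and drop the index $t$. Expanding the definition of work and using $\mu\le\eta$ gives
$$w=\langle\mu\boldsymbol z+\eta\boldsymbol p,\boldsymbol g\rangle-\mu c^2y(\|\boldsymbol u\|^2-m)+O\big(\eta^2(\|\boldsymbol u\|^2+m)\big).$$
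By Lemma 4.2,
$$\mathbb Ew=\eta\langle\boldsymbol p,\nabla f(\boldsymbol z)\rangle-\mu\big(\Delta f(\boldsymbol z)-\langle\boldsymbol z,\nabla f(\boldsymbol z)\rangle\big)+O(\eta^2m),$$
and the middle term is $O(\mu)$. Also $\mathbb Ew^2=O(\eta^2qm+\eta^4m^2)$. Using $\eta=\lambda h$ and (2), we obtain
$$\mathbb E[w/\lambda]=h\langle\boldsymbol p,\nabla f(\boldsymbol z)\rangle+O(\epsilon/S),\qquad\mathbb E(w/\lambda)^2=O(\epsilon q/S).\tag{5}$$

Next write $\boldsymbol z^+=\boldsymbol z+\boldsymbol d-\tilde\mu\boldsymbol g$, where
$$\boldsymbol d=\boldsymbol z(\cos h-1)+\boldsymbol p\sin h,\qquad\tilde\mu=\mu\cos h+\eta\sin h\in[\mu/2,2\mu].$$
We have $\|\boldsymbol d\|=O(h\sqrt{qm})$ and $\|\boldsymbol d-h\boldsymbol p\|=O(h^2\sqrt{qm})$. Hence
$$f(\boldsymbol z+\boldsymbol d)=f(\boldsymbol z)+h\langle\boldsymbol p,\nabla f(\boldsymbol z)\rangle+O(h^2qm).\tag{6}$$

Taylor expansion at $\boldsymbol z+\boldsymbol d$, with the first two moments of $\boldsymbol g$, gives
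$$\mathbb Ef(\boldsymbol z^+)=f(\boldsymbol z+\boldsymbol d)-\tilde\mu\langle\nabla f(\boldsymbol z+\boldsymbol d),\nabla f(\boldsymbol z)\rangle+\tfrac12\tilde\mu^2\mathbb E[c^2]\Delta f(\boldsymbol z+\boldsymbol d)+O(\mu^3m^{3/2}).$$
The last two terms are $O(\mu^2\sqrt m)$, since $\mu m\le1$. The gradient is $O(1)$-Lipschitz, so the inner product is at least $\frac12\|\nabla f(\boldsymbol z)\|^2-O(\|\boldsymbol d\|^2)$. Together with (2), (5) and (6), this proves the bound on the mean.

Finally,
$$f(\boldsymbol z^+)-f(\boldsymbol z+\boldsymbol d)=-\tilde\mu\langle\nabla f(\boldsymbol z+\boldsymbol d),\boldsymbol g\rangle+O(\mu^2\|\boldsymbol u\|^2).$$
Its second moment is $O(\mu^2+\mu^4m^2)=O(\epsilon/S)$. With (5), this bounds the variance. ∎

## D Controlling the trajectory

*Proof of Lemma 4.5.* Let $\bar q=\max_t\mathbb Eq_t$, which is finite. Summing Lemma 4.4 gives
$$\sum_tD_t+\frac G4\le\frac W\lambda+O(\epsilon/S)\sum_tq_t+\sum_t(X_t-\mathbb E_tX_t).$$
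The last sum has second moment $O(\epsilon J\bar q)=O(s\bar q)$. Lemma 4.3 gives $\mathbb EW_+/\lambda=O(s)$. Therefore
$$\mathbb E\Big(\sum_tD_t+G/4\Big)_+=O(s\bar q).\tag{7}$$
The sum of the $D_t$ telescopes over each stretch with the same sweep and estimator. There are fewer than $J+s$ stretches, so $\sum_tD_t\ge-2(J+s)$. By (7), $\mathbb EG=O(J\bar q)$.

At any fixed time, the state differs from $(\hat{\boldsymbol z},\hat{\boldsymbol p})$ by
$$-\sum_tR_{\phi-\phi_t}(\mu\boldsymbol g_t,\eta\boldsymbol g_t),$$
where the sum is over completed steps and $\phi_t$ is the phase before step $t$. The angles are deterministic and lie in $[-\tau,\tau]$. The coefficient of $\boldsymbol g_t$ thus has magnitude at most $2\eta\tau$ in the center and at most $2\eta$ in the momentum.

For deterministic $|\beta_t|\le1$, split each $\boldsymbol g_t$ into its conditional mean and a martingale difference. Cauchy–Schwarz and orthogonality give
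$$\eta^2\,\mathbb E\Big\|\sum_t\beta_t\boldsymbol g_t\Big\|^2=O\Big(\frac{\eta^2JS}\mu\,\mathbb EG+\eta^2JSm\Big)=O(\lambda TJ^2\bar q+k)=O(\epsilon m\bar q).$$
Here we used $\eta^2S/\mu=\lambda T$, equation (2), and $\lambda TJ^2=kTJ/\epsilon\le\epsilon m$. Hence
$$\mathbb E\|\boldsymbol z-\hat{\boldsymbol z}\|^2=O(\epsilon\tau^2m\bar q),\qquad\mathbb E\|\boldsymbol p-\hat{\boldsymbol p}\|^2=O(\epsilon m\bar q).$$

Since $\mathbb E\|(\hat{\boldsymbol z},\hat{\boldsymbol p})\|^2=2m$, we get $\bar q\le5+O(\epsilon\bar q)$. Thus $\bar q\le6$ for small $\epsilon$, and all three claims follow. ∎

*Proof of Lemma 4.6.* Every walk batch performs at least one step. At most $J(T+1)$ batches perform $N$ steps or finish a sweep. Every other batch closes because the squared prediction error exceeds $L$.

Number the steps of one batch from zero. After $i\le N$ steps,
$$\bar{\boldsymbol z}_i-\boldsymbol z=\cos ih\sum_{j<i}(\mu\cos jh-\eta\sin jh)\boldsymbol g_j+\sin ih\sum_{j<i}(\mu\sin jh+\eta\cos jh)\boldsymbol g_j.$$
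Since $\eta Nh=\mu\le\eta$, the norm of this vector is at most
$$2\mu\Big(\Big\|\sum_{j<i}\beta_j\boldsymbol g_j\Big\|+\Big\|\sum_{j<i}\beta_j'\boldsymbol g_j\Big\|\Big),$$
for deterministic $\beta_j,\beta_j'\in[-1,1]$ that do not depend on $i$.

Apply Cauchy–Schwarz to the conditional means, and Doob's inequality to the martingale parts stopped when the batch closes. Conditionally on the history at the opening of the batch,
$$\mathbb E\max_i\|\bar{\boldsymbol z}_i-\boldsymbol z\|^2=O(\mu^2)\,\mathbb E\sum_{t\text{ in the batch}}\big(N\|\nabla f_t(\boldsymbol z_t)\|^2+m\big).$$

Divide by $L$ and sum over the batches. The expected number that close because of a prediction error is
$$O\big(\mu N\,\mathbb EG+\mu^2mJS\big)/L.$$
By (1), $\mu N\le LT$ and $\mu^2mS\le\epsilon LT$. Since $\mathbb EG=O(J)$, this is $O(JT)$. ∎
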